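# Recovering Optimal Voltages Under Zero Duality Gap Is as Hard as Exact Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Lavaei and Low showed that optimal power flow (OPF) can be solved through its semidefinite dual when an optimal dual matrix has the smallest possible null space (condition C1). We prove a converse. Under C1, computing one optimal voltage magnitude to a small fixed accuracy is polynomial-time equivalent to deciding exactly whether an arbitrary semidefinite program is feasible. This remains true when all lines have the same prescribed X/R ratio, reactive prices vanish, and the optimal voltages and active prices lie within any prescribed $\varepsilon$ of 1. The accuracy depends only on $\varepsilon$ and the line type. Our networks are meshed and have a generator at every bus, nonbinding reactive limits and small shunt conductances. For such networks without C1, deciding whether the duality gap is zero is complete for the existential theory of the reals. We also construct instances satisfying C1 in which a feasible point with doubly exponentially small excess cost lies at a fixed distance from the optimum.**

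*Index Terms*— **Optimal Power Flow, Duality Gap, Semidefinite Feasibility, Computational Complexity, Lower Bound.**

## I. Introduction

Lavaei and Low [1] proved that optimal OPF voltages can be read off a semidefinite program (SDP) under a rank condition called C1. They also argued informally that power networks have a favorable structure. Resistances and reactances are positive, active prices are nearly uniform and reactive prices are small. The dual matrix is therefore close to one covered by the Perron–Frobenius theorem. One may hope to improve their result in two ways: this structure might guarantee zero duality gap, or it might make OPF under C1 easier than a general SDP.

Later work gave sufficient conditions for exactness, mainly for radial and direct-current networks [2], and examples in which the relaxation fails [3], [4], [5]. AC feasibility is weakly NP-hard on trees [6] and strongly NP-hard on lossless networks with angle limits [7]. These hardness results do not address instances satisfying C1, for which we know of no earlier lower bound.

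We rule out both improvements on one class of networks, whose voltages and prices are as close to uniform as one wishes. Our main result (Theorem 1) is that computing an optimal voltage to a fixed accuracy under C1 is equivalent to exact semidefinite feasibility. That problem is not known to be in P, or even in NP [8]. Comparing numbers given by arithmetic circuits (PosSLP) reduces to it [9], as do parity games and simple stochastic games [10]. A polynomial-time algorithm for the optimal voltages under C1 would solve all these problems in polynomial time.

The result is analogous to those of Průša and Werner [11] on linear programming relaxations. The distinction between nearly satisfying a problem and being near its solution is due, in the setting of fixed points, to Etessami and Yannakakis [12]. We use repeated squaring and effective quantifier elimination as in [10], [13]. An equivalence between feasibility and strict feasibility, related to our Lemma 3, is stated in [14]. Lemma 4 uses the tensor structure behind quadratic matrix programming [15]. The ingredient specific to power networks is Lemma 1. It shows that a small periodic variation of prices along a path creates a phase that accumulates like a magnetic flux [16].

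Section II states the main result and Section III proves it. Section IV treats instances without C1, Section V gives an unconditional example, and Section VI concludes. The Appendix contains a bound from real algebraic geometry and three deferred proofs.

*Notations:*

- $\langle u,v\rangle=u^*v$. A Hermitian form $\sum Q_{jk}\langle v_j,v_k\rangle$ may be evaluated on vectors $v_j\in\mathbf C^r$, and depends only on their Gram matrix. A point with $r=1$ is *scalar*.
- Gradients in a complex variable are complex numbers, so $\mathrm{Re}(\bar\zeta v)$ has gradient $\zeta$.
- A quadratic function is *strict* at a point if it is stationary there and its quadratic part is positive definite.
- A complex number is *rational* if its real and imaginary parts are rational.

## II. Problem Formulation and Main Result

### A. Problem formulation

Fix rational numbers $g,b>0$ and $\varepsilon\in(0,1/2)$, and put $y=g-\mathrm ib$. Consider a connected network with $n$ buses. Line $(j,k)$ has admittance $w_{jk}y$ with $w_{jk}>0$, and bus $k$ has conductance $s_k\ge0$ to ground. Let $Y$ be the admittance matrix and $P_k=\mathrm{Re}\langle V_k,(YV)_k\rangle$ the net active injection. Given rational data and a set $\mathcal P$ of buses, we study the following problem.

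**OPF:**

$$\min_V\ C(V):=\sum_k c_kP_k\quad\text{subject to}\quad V_k^{\min}\le|V_k|\le V_k^{\max}\ \ \forall k,\qquad P_k=0\ \ \forall k\in\mathcal P. \tag{1}$$

Bus 1 has $V_1^{\min}=V_1^{\max}=1$. Its voltage is denoted by $e$, and we take $e=1$ at scalar points.

This is a special case of the problem in [1]. To see this, give every bus the same large active load and a generator with linear cost $c_k$. Fix the generator's active output to equal the load on $\mathcal P$, and make all other power limits too wide to bind. The objective then changes by a constant.

The *relaxation* of (1) allows $V_k\in\mathbf C^r$ for any $r$. It is an SDP in the Gram matrix. Its dual is the following problem.

**Dual OPF:** Maximize $-\sum_k\max\{\mu_k(V_k^{\min})^2,\mu_k(V_k^{\max})^2\}$ subject to $\lambda_k=c_k$ for $k\notin\mathcal P$ and $A\succeq0$, where

$$V^*AV=\sum_k\lambda_kP_k+\sum_k\mu_k|V_k|^2 .$$

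For feasible instances, the relaxation and Dual OPF have the same value [1, Theorem 3]. The $\lambda_k$ are the active prices, and the reactive prices are zero. In complex notation, the condition of [1] reads:

**C1:** Some optimal solution of Dual OPF has $\dim\ker A=1$.

Under C1 the duality gap is zero and the relaxation has a unique optimal Gram matrix, that of a scalar point $V^{\rm opt}$.

The argument in [1, Section IV] compares the matrices $H_1$ and $H_2$, which are twice the real and, up to sign, imaginary parts of $A$. We call an instance *$\varepsilon$-normal* if it satisfies the following conditions.

**N1:** All costs $c_k$ and voltage limits lie in $[1-\varepsilon,1+\varepsilon]$, the shunts satisfy $s_k\le\varepsilon g\sum_jw_{jk}$, and the flat profile $V_k\equiv1$ is feasible.

**N2:** Dual OPF has an optimal solution with $|\lambda_k-1|\le\varepsilon$, $|\mu_k|\le\varepsilon$ and $|(H_2)_{jk}|\le\varepsilon|(H_1)_{jk}|$ for all $j,k$.

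**N3:** Every optimal solution of the relaxation has $\|V_k-V_1\|\le\varepsilon$ for all $k$.

Such instances satisfy the sign and connectivity conditions C0 and C2 of [1]. The diagonal of $H_2$ is zero, and on a line

$$\frac{|(H_2)_{jk}|}{|(H_1)_{jk}|}=\frac bg\cdot\frac{|\lambda_j-\lambda_k|}{\lambda_j+\lambda_k}.$$

The last requirement of N2 thus follows from the first after decreasing $\varepsilon$, and we do not check it again.

### B. Main result

The *semidefinite feasibility problem* (SDFP) asks, given rational symmetric matrices $A_i$ and rational numbers $b_i$, whether some $X\succeq0$ satisfies $\mathrm{tr}(A_iX)=b_i$ for all $i$. Running times refer to the Turing model.

*Theorem 1:* There is a constant $\sigma>0$, depending only on $y$ and $\varepsilon$, such that the following hold.

1) From any instance of SDFP, one can compute in polynomial time an $\varepsilon$-normal instance of (1) satisfying C1, and a bus $k$, such that

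$$|V_k^{\rm opt}|>1+\sigma/4\ \text{ if the SDP is feasible},\qquad |V_k^{\rm opt}|<1+\sigma/8\ \text{ otherwise}.$$

The same dual solution satisfies C1 and N2.

2) With an oracle for SDFP, the optimal voltages of any feasible instance of (1) satisfying C1 can be computed to $L$ bits in time polynomial in $L$ and the input size.

Hence, on $\varepsilon$-normal instances satisfying C1, computing one optimal voltage magnitude to within $\sigma/16$ is equivalent to SDFP under polynomial-time Turing reductions.

## III. Semidefinite Programs as Power Networks

We first build a network whose zero-cost points are the solutions of a given quadratic system. We then choose a system that encodes SDFP, together with a linear objective that selects one scalar solution. That objective must have a doubly exponentially small weight, which cannot be written in the input. A chain of voltage limits will generate it.

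### A. Quadratic systems as networks

Our networks consist of buses called *ports*, each with cost $c_k=1$, joined by subnetworks of two kinds. The next two lemmas are proved in Appendix B. In both, $\delta$ lists the deviations of the interior voltages of the subnetwork from certain rational linear forms in its two port voltages.

*Lemma 1 (link):* There is a rational $\sigma_0\in(0,\varepsilon]$ with the following property. For every rational Hermitian form $F$ in two port voltages with coefficients of modulus at most $\sigma_0$, one can compute in polynomial time a subnetwork of bounded size such that:

1) Its costs and shunts obey N1, and its contribution to $C$ is $F+B_1(\delta)$ with $B_1$ positive definite.

2) If $\delta=0$ and both port voltages are within $\sigma_0$ of a unit vector $e$, then all its voltages are within $\varepsilon$ of $e$.

*Lemma 2 (probe):* There are a fixed path with three interior buses and no shunts, a rational $2\times2$ matrix $T$, and $\sigma_1>0$ such that:

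1) Its costs obey N1, its middle bus has cost 1, and its contribution to $C$ is $F_0+B_0(\delta)$. Here $F_0$ is a form in the port voltages and $B_0$ is positive definite.

2) If $\delta=0$ and the port voltages are $T(\alpha,\beta)$, then the injection at the middle bus is a fixed positive multiple of $\mathrm{Re}\langle\alpha,\beta\rangle$. If also $\|\alpha-e\|,\|\beta\|\le\sigma_1$ for a unit vector $e$, then all five voltages are within $\sigma_0/2$ of $e$.

Suppose we are given ports including bus 1, probes between pairs of ports, and any rational Hermitian form $F$ in the port voltages. Place a link between bus 1 and every other port. Place one also between any other two ports that are coupled by $F-\sum_{\rm probes}F_0$. For a small rational $\kappa\in(0,1]$, the form $\kappa(F-\sum F_0)$ splits into two-port forms allowed by Lemma 1, one per link. After scaling the probe admittances by $\kappa$, we obtain

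$$C=\kappa\Big(F+\sum_{\rm probes}B_0\Big)+\sum_{\rm links}B_1. \tag{2}$$

Let $\mathcal P$ consist of the middle buses of the probes. Buses other than bus 1 have voltage limits $[1-\varepsilon,1+\varepsilon]$, except that some upper limits will be set to 1. Then N1 holds, since buses in $\mathcal P$ carry no current in the flat profile.

A *spherical system* consists of equations $\|e\|=1$ and $q_i(e,z)=0$. Here the $q_i$ are rational Hermitian forms and $q_1=\sum_j\|z_j\|^2-\|e\|^2$. We rewrite such a system so that probes can enforce it.

Let $\sigma\in(0,1/20)$ be rational. Let $\ell_1,\dots,\ell_M$ list the linear forms $0$, $\pm z_j$, $\mathrm iz_j$, $z_j+z_k$ and $z_j+\mathrm iz_k$ for $j<k$. Define

$$v_\nu=(1-3\sigma)(e+\sigma\ell_\nu),\qquad R_\nu=2\|v_\nu\|^2-\|e\|^2 .$$

By polarization, the forms $\|v_\nu\|^2$ span all Hermitian forms in $(e,z)$. We may therefore write $q_i=\sum_\nu q_{i\nu}\|v_\nu\|^2$ with real rational coefficients. At every solution $\|\ell_\nu\|\le2$, so

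$$1-20\sigma\le R_\nu\le1-2\sigma. \tag{3}$$

The *lifted system* has additional variables $x_\nu$. Its equations are $\|e\|=1$ and

$$\|x_\nu\|^2=\|e\|^2,\qquad \Big\|\frac{x_\nu+e}2\Big\|^2=\|v_\nu\|^2,\qquad \sum_\nu q_{i\nu}\mathrm{Re}\langle e,e+x_\nu\rangle=0. \tag{4}$$

These are invertible real linear combinations of the equations

$$\|x_\nu\|^2-\|e\|^2=0,\qquad R_\nu-\mathrm{Re}\langle e,x_\nu\rangle=0,\qquad q_i=0. \tag{5}$$

Every solution of the original system lifts in the same dimension, by taking $x_\nu=(R_\nu+\mathrm i\sqrt{1-R_\nu^2})\,e$. By (3), every lifted solution has $\|x_\nu-e\|^2\le40\sigma$.

Each equation in (4) can be written as $\mathrm{Re}\langle\alpha,\beta\rangle=0$, with linear forms $\alpha,\beta$ such that $\|\alpha-e\|$ and $\|\beta\|$ are $O(\sqrt\sigma)$ at all solutions. For the first two types, take half the sum and half the difference of the two vectors being compared. For the third, take $\alpha=e$ and scale $\beta$ down. Fix $\sigma$ so small that these norms are at most $\sigma_1$ and $\sqrt{40\sigma}\le\sigma_0/2$. This choice depends only on $y$ and $\varepsilon$.

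The *core* has ports with voltages $e$, $e+\sigma z_j$ and $x_\nu$. It also has one probe, with two new ports, for each equation in (4). Let $F$ be the sum of the squared deviations of these new port voltages from their targets $T(\alpha,\beta)$. From now on, let $\delta$ collect these deviations and those inside the probes. The core has the following properties:

- The variables $(e,z,x,\delta)$ are linear coordinates for its voltages.
- The bracket in (2) is a positive definite form $B(\delta)$.
- The injections on $\mathcal P$ are $\kappa G_i(e,z,x,\delta)$, where the $G_i$ do not depend on $\kappa$. At $\delta=0$, the equations $G_i=0$ are the equations (4) up to nonzero factors.
- At a lifted solution with $\delta=0$, all core voltages are within $\sigma_0/2$ of $e$.

### B. Selecting one solution

The next lemma is proved in Appendix B.

*Lemma 3:* From an instance of SDFP, one can compute in polynomial time linearly independent rational symmetric $p\times p$ matrices $D_i$ and rational numbers $d_i$, with $D_1=I$ and $d_1=1$, such that the set $\mathcal Z=\{Z\succeq0:\mathrm{tr}(D_iZ)=d_i\ \forall i\}$ has the following properties.

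1) It contains a positive definite $Z^\circ$ with $Z^\circ_{11}\le1/100$, and all its members satisfy $\sum_{j\ge3}\sqrt{Z_{jj}}\le1/20$.

2) If the SDP is feasible, some $Z\in\mathcal Z$ has $\mathrm{tr}\,Z^{1/2}\ge1.4$.

3) If the SDP is infeasible, every $Z\in\mathcal Z$ has $Z_{11}\le1/100$.

Let the variables $z$ be the entries of a $p\times p$ matrix $U$, and consider the spherical system

$$q_i=\mathrm{tr}(U^*D_iU)-d_i\|e\|^2=0. \tag{6}$$

At every solution, the matrix $Z_{jk}=\mathrm{Re}\sum_l\langle U_{jl},U_{kl}\rangle$ belongs to $\mathcal Z$, and $\|U_{jj}\|^2\le Z_{jj}$. Define

$$\gamma=\frac{\sigma}{200M},\qquad \ell=\mathrm{tr}\,U-\mathrm i\gamma\sum_\nu x_\nu,\qquad \Omega=\{\omega\in\mathbf C:|\omega|=1,\ |\omega-1|\le1/20\}.$$

*Lemma 4:* For each $\omega\in\Omega$, the lift of (6) has a scalar solution $(\hat U,\hat x)$ such that:

1) The gradients of the constraints (4) in $(U,x)$ are linearly independent over $\mathbf R$.

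2) For suitable multipliers, the Lagrangian of the objective $-2\mathrm{Re}(\bar\omega\ell)$ is strict at $(\hat U,\hat x)$.

3) $\mathrm{Re}\,\hat U_{11}\ge0.29$ if the SDP is feasible, and $|\hat U_{11}|\le0.1$ otherwise.

*Proof:* Put $\chi(R)=-2(\mathrm{Re}\,\omega\sqrt{1-R^2}-R\,\mathrm{Im}\,\omega)$. On the interval (3), $|\chi|\le2$ and $|\chi'|\le4/\sigma$. Minimize

$$J=-2\mathrm{Re}\big(\bar\omega\langle e,\mathrm{tr}\,U\rangle\big)+\gamma\sum_\nu\chi(R_\nu)$$

over the compact convex set of Gram matrices of solutions of (6). Let $W$ be a minimizer, with values $\hat R_\nu$. Then $W$ also minimizes the linearization of $J$, in which the last sum is replaced by the form $\Delta=\gamma\sum_\nu\chi'(\hat R_\nu)R_\nu$. Each $R_\nu$ has operator norm at most 3, so $\Delta$ has operator norm at most $0.1$.

The feasible set contains the positive definite matrix $1\oplus(Z^\circ\otimes I/p)$. By strong duality, there are a real combination $S=\sum\pi_iD_i$ and a real number $\mu$ such that

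$$\mathrm{tr}(U^*SU)-2\mathrm{Re}\big(\bar\omega\langle e,\mathrm{tr}\,U\rangle\big)+\Delta(e,U)+\mu\|e\|^2 \tag{7}$$

is positive semidefinite and vanishes at $W$.

Let $\hat U_{jl}=\langle e,U_{jl}\rangle$ at $W$. Then $\|\hat U\|_F\le1$, and $(1,\hat U)$ lies in the kernel of (7). This gives

$$S\hat U=\omega I-E,\qquad \|E\|_F\le0.1\sqrt2<0.15 .$$

Thus $\hat U$ is invertible and every eigenvalue of $S$ has modulus at least $0.85$. Positive semidefiniteness of (7) also gives $S\succeq-0.1I$. Hence $S\succeq0.85I$, and the $U$-block of (7) is positive definite. The kernel of (7) is therefore one-dimensional, so $W$ is the Gram matrix of the scalar solution $(1,\hat U)$. Set $\hat x_\nu=\hat R_\nu+\mathrm i\sqrt{1-\hat R_\nu^2}$.

1) We may use the equivalent constraints (5). The gradients of $|x_\nu|^2$ and $\mathrm{Re}\,x_\nu$ are independent because $\hat x_\nu$ is not real. The gradients $2D_i\hat U$ are independent because $\hat U$ is invertible.

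2) Give the three types of constraints in (5) the multipliers

$$\alpha_\nu=\frac{\gamma\,\mathrm{Re}\,\omega}{\mathrm{Im}\,\hat x_\nu}>0,\qquad \gamma\chi'(\hat R_\nu),\qquad \pi_i .$$

Completing the square shows that, up to a constant, the Lagrangian is (7) at $e=1$ plus $\sum_\nu\alpha_\nu|x_\nu-\hat x_\nu|^2$. This function is strict at $(\hat U,\hat x)$.

3) The infeasible case follows from Lemma 3. In the feasible case, compare $\hat U$ with the scalar solution $\omega Z^{1/2}$, where $Z$ is given by Lemma 3(2). This yields $\mathrm{Re}(\bar\omega\,\mathrm{tr}\,\hat U)\ge1.4-2\gamma M\ge1.39$. Since $|\hat U_{22}|\le1$ and $\sum_{j\ge3}|\hat U_{jj}|\le0.05$, we get $\mathrm{Re}(\bar\omega\hat U_{11})\ge0.34$. Hence $\mathrm{Re}\,\hat U_{11}\ge0.29$. ■

We now transfer this solution to the core of (6).

*Lemma 5:* There is an integer $K_0$, given by a fixed polynomial in the input size, with the following property. Suppose $0<|\zeta|\le2^{-2^{K_0}}$ and $\zeta/|\zeta|\in\Omega$. Then there are a scalar core point with all $G_i=0$ and real multipliers $|\pi_i|\le\varepsilon$ such that:

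1) The function $B(\delta)-\mathrm{Re}(\bar\zeta\ell)+\sum_i\pi_iG_i$ of $(U,x,\delta)$ is strict at this point.

2) $B(\delta)\le\varepsilon/2$, and all core voltages are within $\sigma_0$ of 1.

3) $\mathrm{Re}\,U_{11}>1/4$ if the SDP is feasible, and $|U_{11}|<1/8$ otherwise.

*Proof:* Write $\zeta=2\eta\omega$ and $\pi=\eta\tilde\pi$. For $\eta>0$, stationarity and feasibility are equivalent to

$$\nabla_{U,x}\Big(-2\mathrm{Re}(\bar\omega\ell)+\sum\tilde\pi_iG_i\Big)=0,\qquad \nabla_\delta\Big(B+\eta\sum\tilde\pi_iG_i\Big)=0,\qquad G=0 .$$

At $\eta=0$, Lemma 4 provides a solution with $\delta=0$. The Jacobian in $(\delta;U,x,\tilde\pi)$ is block triangular there. One diagonal block is the Hessian of $B$. The other is the KKT matrix of Lemma 4, which is nonsingular by parts 1) and 2) of that lemma.

The implicit function theorem extends the solution continuously to small $\eta$ and nearby $\omega$. In the coordinates $(U,x;\delta)$, the quadratic part of the function in 1) is

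$$\begin{bmatrix}\eta(H+o(1))&O(\eta)\\O(\eta)&B+O(\eta)\end{bmatrix},\qquad H\succ0 .$$

It is positive definite for small $\eta>0$. The other assertions follow by continuity. Since $\Omega$ is compact, the conclusion holds whenever $|\zeta|$ is sufficiently small.

Finally, consider the assertion that the conclusion holds for all $\zeta$ with $|\zeta|=s$ and $|\zeta-s|\le s/20$. In each of the two cases of 3), this is a $\forall\exists$ formula in $s$ of polynomial length and bounded degree. The applicable formula holds for all small $s>0$, so Appendix A supplies $K_0$. ■

### C. Generating a small price

Fix a rational $t>0$ with $8t\le\min\{\sigma_0,1/20\}$. Choose a rational $\theta\in(0,1]$ such that $\|\theta\ell\|\le t/2$ whenever all core voltages have norm at most 2. Put

$$\xi_0=te-\theta\ell,\qquad t_j=(2t)^{2^{j-1}}\quad(j\ge1).$$

Then $t_{j+1}=t_j^2$ and $t_j\le2^{-2^j}$. Choose $K>K_0$ large enough that $t_K^2+2Kt_K\le\varepsilon/2$.

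Add ports with voltages $e+\xi_1,\dots,e+\xi_K$. Consider the $2K-1$ linear forms

$$a_0=e+\xi_0-\xi_1,\qquad a_j^\pm=e-\xi_{j+1}\pm\mathrm i\xi_j\quad(1\le j<K),$$

and call the subscript the *level* of the form. For each such form $a$, add a port with voltage $V_a$ and upper voltage limit 1. Add to $F$ the term

$$\|\xi_K\|^2+\sum_a\|V_a-a\|^2, \tag{8}$$

and complete the network as in (2). The whole construction takes polynomial time.

At a scalar point, put $\mu_a=\max\{|a|-1,0\}$. Minimizing (8) over $|V_a|\le1$ gives $V_a=a/(1+\mu_a)$, with value

$$\Psi(\xi_0,\xi_1,\dots,\xi_K)=|\xi_K|^2+\sum_a\mu_a^2 .$$

The function $\Psi$ is convex and continuously differentiable. Its sublevel sets are bounded in $\xi_1,\dots,\xi_K$.

*Lemma 6:* Suppose $|\xi_0-t|\le t/2$, and let $\xi_1,\dots,\xi_K$ minimize $\Psi$ for this $\xi_0$. Then:

1) $\Psi\le t_K^2$. Moreover, $|\xi_j|\le6t$ for all $j$, and $|a-1|\le8t$ for all $a$.

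2) Every level contains a form $a$ with $\mu_a>0$.

*Proof:* 1) The choice $\xi_j=t_j$ for $j\ge1$ gives

$$|a_0|^2\le1-t+9t^2/4\le1,\qquad |a_j^\pm|^2=1-t_j^2+t_j^4\le1 .$$

Hence $\Psi\le t_K^2$ at a minimizer. In particular, $|\xi_K|$ and $\mu:=\max_a\mu_a$ are at most $t_K$. Averaging $|a_j^+|^2$ and $|a_j^-|^2$ gives $|1-\xi_{j+1}|^2+|\xi_j|^2\le(1+\mu)^2$, so

$$|\xi_j|^2\le2|\xi_{j+1}|+3\mu\qquad(1\le j<K). \tag{9}$$

Downward induction yields $|\xi_j|\le3t_j$, and the stated bounds follow.

2) Suppose $\mu_{a_0}=0$. Then $\Psi$ is stationary in $\xi_0$ as well, so it equals its global minimum $\Psi(0)=0$. By (9), $\xi_j=0$ for all $j\ge1$. This gives $|1+\xi_0|\le1$, which is false.

Next, let $1\le j<K$ and suppose level $j-1$ has a positive $\mu_a$. That level contributes $-2\sum\mu_aa/|a|$ to the gradient in $\xi_j$, and this number has negative real part. Only level $j$ can cancel it, so level $j$ also has a positive $\mu_a$. ■

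### D. Proof of Main Result Theorem 1

1) We will use the following identity. If $\Lambda(e,v)$ is a Hermitian form and $\Lambda(1,\cdot)$ is strict at $\hat v$ with quadratic part $\Lambda_2$, then

$$\Lambda(e,v)-\Lambda(1,\hat v)\|e\|^2=\Lambda_2(v-\hat ve). \tag{10}$$

The left side is thus positive semidefinite, with kernel spanned by $(1,\hat v)$.

*The candidate point.* Minimize

$$B(\delta)+\Psi\big(\langle e,\xi_0\rangle,\xi_1,\dots,\xi_K\big)$$

over scalars $\xi_1,\dots,\xi_K$ and over Gram matrices of core points with $\|e\|=1$, $G=0$ and all voltage norms at most 2. These Gram matrices form a nonempty compact convex set, so a minimizer exists. Call its Gram matrix $W$.

Lemma 6 applies, by the choice of $\theta$. The gradient of $\Psi$ in its first argument is

$$\zeta_0=2\mu_{a_0}a_0/|a_0|,\qquad 0<|\zeta_0|\le2t_K .$$

Projection onto the unit disk is nonexpansive, so $|a_0/|a_0|-1|\le8t$. Hence $\zeta=\theta\zeta_0$ satisfies the hypotheses of Lemma 5.

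By first-order optimality, $W$ minimizes $B(\delta)-\mathrm{Re}(\bar\zeta\langle e,\ell\rangle)$ over the same set. By (10), the point in Lemma 5 is the unique minimizer of this objective. Therefore $W$ is the Gram matrix of that scalar point.

Extend this point to the whole network using the minimizing $\xi_j$, the values $V_a=a/(1+\mu_a)$, and zero deviations in the links. Call the result $\hat V$. All ports are within $\sigma_0$ of 1, so all buses are within $\varepsilon$ of 1. Also $|\hat V_a|\le1$, with equality when $\mu_a>0$. Thus $\hat V$ is feasible.

*The dual solution.* Fix the numbers $\mu_a$ at their values at $\hat V$, and take $\pi_i$ from Lemma 5. Define

$$\Lambda=\Big(B(\delta)+\sum_i\pi_iG_i\Big)+\Big(\|\xi_K\|^2+\sum_a\big(\|V_a-a\|^2+\mu_a\|V_a\|^2\big)\Big).$$

At $e=1$, add $\mathrm{Re}(\bar\zeta_0\xi_0)$ to the first bracket and subtract it from the second. The first bracket is then strict in the core variables, by Lemma 5. The second is stationary in each $V_a$. Its gradient in $(\xi_0,\dots,\xi_K)$ is $\nabla\Psi-(\zeta_0,0,\dots,0)=0$.

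The quadratic part of the second bracket is positive semidefinite. Consider a direction, with $e=0$, on which the quadratic part of $\Lambda$ vanishes. Its core variables vanish, so $\xi_0=0$. It also has $V_a=a$ for all $a$, and $a=0$ whenever $\mu_a>0$. Lemma 6(2) now gives $\xi_1=0,\dots,\xi_K=0$ in turn. The direction is therefore zero, and $\Lambda(1,\cdot)$ is strict at $\hat V$.

Its value there is

$$\hat\Lambda=B(\delta)+\Psi+\sum_a\mu_a\in[0,\varepsilon].$$

Give the middle bus of probe $i$ the price $1+\pi_i$. Give each port $a$ the voltage multiplier $\kappa\mu_a$, and give bus 1 the voltage multiplier $-\kappa\hat\Lambda$. All other voltage multipliers are zero. By (2), the dual matrix represents the form

$$\kappa\big(\Lambda-\hat\Lambda\|e\|^2\big)+\sum_{\rm links}B_1 .$$

By (10), it is positive semidefinite with kernel spanned by $\hat V$. The dual objective equals $\kappa(\hat\Lambda-\sum_a\mu_a)=C(\hat V)$, so both solutions are optimal. This proves C1, N2 and N3, with $V^{\rm opt}=\hat V$.

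Take $k$ to be the port with voltage $e+\sigma U_{11}$. Lemma 5(3) gives the required bounds.

2) Under C1, the optimal primal–dual pairs are described by a rational system of linear matrix inequalities: primal feasibility, dual feasibility and equality of the objectives. All its solutions have the same Gram matrix. The real and imaginary parts of $V_k^{\rm opt}=\langle V_1,V_k\rangle$ are linear in that matrix. Appending one linear inequality and calling the oracle therefore permits bisection.

This completes the proof of Theorem 1. ■

## IV. Discussion: Nearly Uniform Prices Without Condition C1

Theorem 4 of [1] derives C1 from connectivity, positive prices and $H_2=0$. The next result shows that $H_2=0$ cannot be replaced by any entrywise relative tolerance that is independent of the network. Recall that $\exists\mathbf R\supseteq\mathrm{NP}$ is the class of problems reducible to the solvability of real polynomial systems.

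*Theorem 2:* Deciding whether an $\varepsilon$-normal instance of (1) has zero duality gap is $\exists\mathbf R$-complete. Hardness holds even when $\lambda=c$, $\mu=0$ is dual optimal and the relaxation has an optimal solution of rank at most two.

*Proof:* By N2, the dual optimum is attained. Zero gap is thus equivalent to the existence of feasible primal and dual points with equal objectives, which gives membership.

It is $\exists\mathbf R$-complete to decide whether rational polynomials $p_i$ of degree at most two have a common real zero in the unit ball [17, Lemma 3.9]. Homogenize each $p_i$ to a Hermitian form $\tilde p_i(e,z)$. With two more variables $u$ and $z'$, consider the spherical system

$$\sum_j\|z_j\|^2+\|z'\|^2+\|u\|^2=\|e\|^2=1,$$

$$\mathrm{Im}\langle e,z_j\rangle=0,\qquad \langle e,u\rangle=0,\qquad \tilde p_i(e,z)=p_i(0)\|u\|^2 .$$

A scalar solution has $u=0$, so one exists exactly when the $p_i$ have a common zero in the ball. A solution in $\mathbf C^2$ always exists: take $z=0$, $z'=0$ and a unit vector $u\perp e$.

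Build the core of this system and complete the network by (2), without the ports of Section III-C. The form $C$ is positive semidefinite. Its feasible zeros, in every dimension, are exactly the lifted solutions with all deviations zero, and these lie within $\varepsilon$ of $e$.

Hence the relaxation has value zero, the point $\lambda=c$, $\mu=0$ is dual optimal, and the instance is $\varepsilon$-normal. OPF is feasible and attains its minimum. That minimum is zero exactly when a scalar solution exists. ■

Taking the single polynomial $p_1=1$ gives, for every $y$ and $\varepsilon$, an $\varepsilon$-normal instance with a positive gap.

Theorem 2 has a counterpart for Max-Cut. Recognizing exactness of its SDP relaxation is NP-complete even when an optimal primal–dual pair is supplied, and the proof also uses a sum-of-squares objective [18].

## V. Power System Example

Numerical SDP methods seek points that are nearly feasible and nearly optimal. The next example shows, without any complexity assumption, that C1 does not force such points to be near $V^{\rm opt}$ at any polynomial precision.

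*Theorem 3:* There is a constant $c>0$, depending only on $y$ and $\varepsilon$, such that for infinitely many $n$ the following holds. Some $\varepsilon$-normal instance with $n$ buses and encoding length polynomial in $n$ satisfies C1 and has a feasible scalar point $V$ with

$$C(V)-C(V^{\rm opt})\le2^{-2^{cn}},\qquad |V_k^{\rm opt}|-|V_k|>\sigma/8\ \text{ for some bus }k.$$

*Proof:* Apply Section III to a fixed feasible SDP and let $K$ grow. The core is fixed, and the added ports and links number $O(K)$. Thus $n=O(K)$.

Take $U=(Z^\circ)^{1/2}$ and lift it. Set $\xi_j=t_j$ for $j\ge1$, set $V_a=a$, and set all deviations to zero. The proof of Lemma 6(1) shows that this point is feasible. Its cost is $\kappa t_K^2\le2^{-2^K}$, while $C\ge0$ everywhere.

At the port $e+\sigma U_{11}$, its voltage magnitude is at most $1+\sigma/10$. The optimal magnitude exceeds $1+\sigma/4$. ■

## VI. Conclusions

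Condition C1 reduces the computation of optimal voltages to semidefinite feasibility, and we have shown that the reduction can be reversed. Positive line parameters, nearly flat voltages and nearly uniform prices do not make this task easier. They also do not guarantee zero duality gap.

These are worst-case results for exact rational data. The networks are meshed, need not be planar, and may have widely varying line admittances. The construction uses small shunt conductances and slightly unequal generation costs, so it does not cover radial networks or pure loss minimization. Theorem 1 concerns the optimal voltages and does not assert that approximating the optimal cost is hard.

## Appendix

### A. An effective bound

Let $\Phi(s)$ be a first-order formula over the reals with one free variable, at most two quantifier blocks, and rational polynomials of bounded degree. Let $L$ be its length.

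Quantifier elimination [19, Theorem 14.16] gives an equivalent Boolean combination of sign conditions on univariate integer polynomials. Their degrees and coefficient bit lengths are at most $2^{L^{O(1)}}$. Cauchy's bound on their nonzero roots then shows that the truth value of $\Phi(s)$ is constant on

$$0<s\le2^{-2^{K}},$$

where $K$ is a fixed polynomial in $L$.

Matrix inequalities fit this format. We have $H\succeq0$ exactly when $H=N^*N$ for some $N$, and $H\succ0$ exactly when $H=N^*N+\tau I$ for some $N$ and some $\tau>0$.

### B. Proofs

*Proof of Lemma 1:* Consider a path $0,\dots,N$ between two ports, with $3\mid N$. Choose a small $t>0$ with $\exp(t)$ rational. Put

$$\rho_j=\exp\big(t\,(j\bmod3)\big),\qquad c_j=\rho_j^2,\qquad v_j=\rho_jV_j .$$

Line $(j-1,j)$, with weight $w_j$, contributes to $C$ the amount

$$gw_j\big(|v_{j-1}|^2+|v_j|^2-2\mathrm{Re}(h_j\bar v_{j-1}v_j)\big),\qquad h_j=\cosh\tau_j+\mathrm i\frac bg\sinh\tau_j ,$$

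where $\tau_j=\log(\rho_j/\rho_{j-1})$ runs periodically through $t,t,-2t$.

We have $\arg h_j=\vartheta(\tau_j)$, where $\vartheta(\tau)=\arctan((b/g)\tanh\tau)$. This function is odd, and is strictly concave for $\tau>0$. The phase gained per period therefore satisfies

$$3\varphi:=2\vartheta(t)-\vartheta(2t)>0,\qquad \varphi=O(t^3).$$

Choose $N$ so that $\Theta=N\varphi\in(\pi/2,3\pi/4)$.

Take $w_j=1/(g|h_j|)$, and attach a shunt conductance $\cos\varphi-1/|h_j|$ at each end of line $j$. This conductance is $O(t^2)$. It is positive for small $t$, because $|h_j|\ge\cosh t$ and $\varphi=O(t^3)$.

With $u_j=v_j\exp(\mathrm i\sum_{l\le j}\vartheta(\tau_l))$, the contribution of the path becomes

$$\sum_{j=1}^N\Big(\cos\varphi\,\big(|u_{j-1}|^2+|u_j|^2\big)-2\mathrm{Re}(\bar u_{j-1}u_j)\Big).$$

Its interior block has smallest eigenvalue $2\cos\varphi-2\cos(\pi/N)>0$. For fixed ends, the minimizer is

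$$u_j=\frac{\sin((N-j)\varphi)\,u_0+\sin(j\varphi)\,u_N}{\sin\Theta}.$$

Since $u_0=V_0$ and $u_N=\exp(\mathrm i\Theta)V_N$, the minimum is

$$(\mathrm{Re}\,\psi)\big(|V_0|^2+|V_N|^2\big)-2\mathrm{Re}(\psi\bar V_0V_N),\qquad \psi=\frac{\sin\varphi}{\sin\Theta}\exp(\mathrm i\Theta).$$

Note that $\mathrm{Re}\,\psi<0<\mathrm{Im}\,\psi$. If $V_0=V_N=e$, then $u_j=\exp(\mathrm ij\varphi)e$. The phases cancel over each period, so $V_j=(1+O(t))e$ uniformly in $j$. Fix $t$ so small that the bounds on costs, shunts and voltages hold with room to spare.

Place two such paths in parallel, with opposite orientations. Their minima sum to $2(\mathrm{Re}\,\psi)|V_0-V_N|^2$, which is the loss of a negative conductance. A direct line with $gw=-2\mathrm{Re}\,\psi>0$ cancels it, so the resulting two-port form is zero.

Now vary four positive parameters: a common scale factor for the admittances of one path, the weight of the direct line, and the total shunt at each port. The two-port form is an affine function of these parameters. This function is invertible. Indeed, the first parameter controls the imaginary part of the off-diagonal coefficient, the second then controls its real part, and the last two control the diagonal. None of them changes the interior minimizer.

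All these properties persist when the path data are replaced by sufficiently close rational numbers, fixed once and for all. Every sufficiently small rational $F$ is then realized by solving four rational linear equations. Completing the square gives part 1). Part 2) follows for small $\sigma_0$, because the interior minimizer is a fixed linear function of the port voltages. ■

*Proof of Lemma 2:* Take a path $0,\dots,4$ with unit weights and costs $1,\,1-\tau,\,1,\,1+\tau,\,1$. At $\tau=0$, its interior block is positive definite and the interior minimizer is linear interpolation. For small rational $\tau>0$, positive definiteness persists and the minimizer changes by $O(\tau)$.

Put $\Sigma=2V_2-V_1-V_3$. Stationarity at bus 2 reads

$$y\Sigma+\bar y\big(\Sigma-\tau(V_3-V_1)\big)=0 .$$

The current at bus 2 is $y\Sigma$, so

$$P_2=\frac{|y|^2\tau}{2g}\,\mathrm{Re}\langle V_2,V_3-V_1\rangle .$$

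The linear map $(V_0,V_4)\mapsto(V_2,V_3-V_1)$ is within $O(\tau)$ of the invertible map

$$(V_0,V_4)\mapsto\big((V_0+V_4)/2,\ (V_4-V_0)/2\big).$$

Let $T$ be its inverse. At $(\alpha,\beta)=(e,0)$, all five voltages equal $(1+O(\tau))e$. It remains to choose $\tau$ and $\sigma_1$ small. ■

*Proof of Lemma 3:* We first reduce SDFP to deciding whether a cone is nontrivial. By Appendix A, there is a polynomially bounded $K$ such that a feasible instance has a solution $\hat X$ with $1+\mathrm{tr}\,\hat X\le2^{2^K}$.

Let $\mathcal K$ be the cone of matrices $X\succeq0$ whose diagonal blocks are

$$X_0\quad\text{and}\quad\begin{bmatrix}m&u_j\\u_j&u_{j+1}\end{bmatrix}\quad(0\le j<K),$$

subject to $u_0=m/2$, $\mathrm{tr}\,X_0+u_K=m$ and $\mathrm{tr}(A_iX_0)=b_iu_K$.

If $m=0$, then $X=0$. If $m>0$, then $u_K>0$ and $X_0/u_K$ solves the SDP. Conversely, $\hat X$ gives the member of $\mathcal K$ with

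$$m=1,\qquad u_j=2^{-2^j}\ \ (j<K),\qquad u_K=\frac1{1+\mathrm{tr}\,\hat X},\qquad X_0=u_K\hat X .$$

Thus the SDP is feasible exactly when $\mathcal K\ne\{0\}$.

Write $\mathcal K=\{X\succeq0:\mathrm{tr}(E_iX)=0\ \forall i\}$. By compactness and Appendix A, there is a polynomially bounded $K'$ such that $\mathcal K=\{0\}$ implies

$$\max_i|\mathrm{tr}(E_iX)|\ge100\cdot2^{-2^{K'}}\,\mathrm{tr}\,X\qquad\text{for all }X\succeq0. \tag{11}$$

We now thicken the cone. Consider the positive semidefinite blocks

$$X,\qquad h\pm\mathrm{tr}(E_iX),\qquad \begin{bmatrix}h&v_j\\v_j&v_{j+1}\end{bmatrix}\quad(0\le j<K'),$$

with $v_0=2h$ and $v_{K'}=1$. If $h>0$, then $v_j\ge2^{2^j}h$. Hence $h\le2^{-2^{K'}}$ in all cases. When $\mathrm{tr}\,X\le1$, all diagonal entries of these blocks are at most 2.

Let the diagonal blocks of $Z$ be the two scalars $Z_{11}=\mathrm{tr}\,X$ and $Z_{22}$, followed by the blocks above multiplied by $1/(800p^2)$. Here $p$ is the total order. Impose $\mathrm{tr}\,Z=1$, leave the off-diagonal blocks free, and discard redundant equations other than the trace equation. This defines $\mathcal Z$.

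1) For $j\ge3$, we have $\sqrt{Z_{jj}}\le1/(20p)$. To obtain $Z^\circ$, take $h=2^{-3^{K'}}$ and $v_j=2^{3^j}h$, let $X$ be a sufficiently small positive multiple of the identity, and set the off-diagonal blocks to zero.

2) In the feasible case, keep these $h$ and $v_j$ and take $X\in\mathcal K$ with trace $1/2$. Then $Z_{22}\ge1/2-1/400$, so $\mathrm{tr}\,Z^{1/2}\ge\sqrt{0.5}+\sqrt{0.4975}>1.4$.

3) In the infeasible case, (11) and the bound on $h$ give $Z_{11}\le1/100$. ■

## References

[1] J. Lavaei and S. H. Low, "Zero duality gap in optimal power flow problem," *IEEE Transactions on Power Systems*, vol. 27, no. 1, pp. 92–107, 2012. Numbering follows the preprint version with conditions C0–C2.

[2] S. H. Low, "Convex relaxation of optimal power flow, Part II: Exactness," *IEEE Transactions on Control of Network Systems*, vol. 1, no. 2, 2014.

[3] B. C. Lesieutre, D. K. Molzahn, A. R. Borden, and C. L. DeMarco, "Examining the limits of the application of semidefinite programming to power flow problems," in *Proceedings of the 49th Allerton Conference*, 2011.

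[4] W. A. Bukhsh, A. Grothey, K. I. M. McKinnon, and P. A. Trodden, "Local solutions of the optimal power flow problem," *IEEE Transactions on Power Systems*, vol. 28, no. 4, 2013.

[5] B. Kocuk, S. S. Dey, and X. A. Sun, "Inexactness of SDP relaxation and valid inequalities for optimal power flow," *IEEE Transactions on Power Systems*, vol. 31, no. 1, 2016.

[6] K. Lehmann, A. Grastien, and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Transactions on Power Systems*, vol. 31, no. 1, 2016.

[7] D. Bienstock and A. Verma, "Strong NP-hardness of AC power flows feasibility," *Operations Research Letters*, vol. 47, no. 6, 2019.

[8] M. V. Ramana, "An exact duality theory for semidefinite programming and its complexity implications," *Mathematical Programming*, vol. 77, 1997.

[9] S. P. Tarasov and M. N. Vyalyi, "Semidefinite programming and arithmetic circuit evaluation," *Discrete Applied Mathematics*, vol. 156, no. 11, 2008.

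[10] M. Bodirsky, G. Loho, and M. Skomra, "Reducing stochastic games to semidefinite programming," arXiv:2411.09646, 2024.

[11] D. Průša and T. Werner, "Solving LP relaxations of some NP-hard problems is as hard as solving any linear program," *SIAM Journal on Optimization*, vol. 29, no. 3, 2019.

[12] K. Etessami and M. Yannakakis, "On the complexity of Nash equilibria and other fixed points," *SIAM Journal on Computing*, vol. 39, no. 6, 2010.

[13] L. Porkolab and L. Khachiyan, "On the complexity of semidefinite programs," *Journal of Global Optimization*, vol. 10, 1997.

[14] A. Meiburg, "$\exists\mathbb R\subseteq\mathsf{CH}$," arXiv:2610.10514, 2026.

[15] A. Beck, "Quadratic matrix programming," *SIAM Journal on Optimization*, vol. 17, no. 4, 2007.

[16] E. H. Lieb and M. Loss, "Fluxes, Laplacians, and Kasteleyn's theorem," *Duke Mathematical Journal*, vol. 71, no. 2, 1993.

[17] M. Schaefer, "Realizability of graphs and linkages," in *Thirty Essays on Geometric Graph Theory*, Springer, 2013.

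[18] A. Bhardwaj, "The complexity of recognizing SDP exactness for the maximum cut problem," arXiv:2609.03508, 2026.

[19] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
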